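\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Weak Discretization Error\\ Expansion for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of a diffusion sampler run with finitely many steps is governed by the first term of its weak error expansion. For the Euler--Maruyama scheme, Hurault, Moreau and Peyr\'e expressed this term through the Jacobian and Hessian of the stochastic flow, with a remainder quadratic in the stepsize. We give a shorter proof of their theorem. We let the scheme start between two grid points and differentiate with respect to the starting time. The chain rule then gives an exact formula for the error, from which the coefficients of the theorem can be read. The argument uses no backward Kolmogorov equation, no Taylor expansion of a step and no Malliavin calculus, and all its estimates follow from one Gronwall lemma. It also needs less: four derivatives instead of six and, for test functions of growth $m$, initial moments of order $m+2$ instead of $m+6$.
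\end{abstract}

\section{Introduction}

A diffusion model produces a sample by numerically integrating a reverse-time ODE or SDE~\citep{song2021}. Each step costs one evaluation of the score, so few steps are taken and the output is biased. To choose the parameters of the sampler, one needs to know how this bias depends on them and on the data. \citet[Theorem~1]{hurault2026} answer this question at first order in the stepsize for the Euler--Maruyama (EM) scheme. Their first-order formulas for the mean, covariance and Fr\'echet errors are all derived from that theorem. Our purpose is to simplify its proof.

Expansions of this type go back to \citet{talay1990}, whose method is the one used by \citet{hurault2026}. It evaluates the value function $u$ of the exact dynamics along the numerical trajectory. One first needs the backward Kolmogorov equation for $u$, with bounds on six derivatives. One step of the scheme is then Taylor expanded, and the square of the generator is computed in order to cancel the third and fourth derivatives of $u$. A second weak error analysis moves the resulting defect to the exact trajectory. Closest to our argument, \citet{szepessy2001} and \citet{mordecki2008} also use the value function of the scheme, to obtain computable error estimates. They too start from the Kolmogorov equation and apply the generator twice, and they compare the two value functions through an enlarged system containing the variations of the flow. \citet{clement2006} dispense with the Kolmogorov equation, but rely instead on Malliavin duality for the linear equation satisfied by the error.

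We evaluate the value function of the \emph{scheme} along the \emph{exact} trajectory. The two principles behind this are classical. Transporting local errors by the numerical flow is standard for ODEs~\citep[Section~II.3]{hairer1993}. Inserting a numerical propagator into the exact equation and integrating its defect is standard for splitting methods~\citep{descombes2010,auzinger2012}. What we add is that, for a suitable extension of the EM value function between grid points, this defect has a closed form which is already the integrand of the theorem, up to $O(\gamma)$ terms and an explicit weight. In summary:
\begin{itemize}
\item Proposition~\ref{prop:defect} gives the exact defect, by one application of the chain rule. It replaces the Kolmogorov equation, the Taylor expansion and the cancellation of higher derivatives.
\item Theorem~\ref{thm:weak} recovers the full expansion of \citet{hurault2026} under weaker assumptions. No second weak error analysis is needed, since the defect is evaluated along the exact trajectory from the start. Appendix~\ref{app:proof} contains the whole proof, regularity estimates included.
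\end{itemize}

\section{Preliminaries on the sampler}
\label{sec:prelim}

\paragraph{Continuous dynamics.}
We consider, in $\RR^d$ and with $Y_0$ independent of the Brownian motion $W$,
\begin{equation}\label{eq:sde}
dY_t=v_t(Y_t)\,dt+\sqrt{2a_t}\,dW_t,\qquad t\in[0,T].
\end{equation}
For a diffusion model with rescaling schedule $\eta_t$, noise schedule $\sigma_t$, forward marginals $p_t$ and stochasticity level $\alpha\ge0$, one takes $Y_0\sim p_T$ and
\begin{equation}\label{eq:model}
v_t(x)=-\beta_{T-t}\,x+(1+\alpha)B_{T-t}(x),\qquad a_t=\alpha\,\xi_{T-t},
\end{equation}
where $\beta_t=\dot\eta_t/\eta_t$, $\xi_t=\eta_t^2\sigma_t\dot\sigma_t$ and $B_t=\xi_t\nabla\log p_t$. This particular form plays no role in the proof. With the convention $(\nabla v)_{ij}=\partial_jv^i$, we set
\[
\cD\eqdef\partial_t+v_t\cdot\nabla+a_t\Delta,\qquad
b_t\eqdef\cD v_t,\qquad
M_t\eqdef a_t(\nabla v_t+\nabla v_t^\top)+\dot a_t\id .
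\]
Operators act entrywise on vectors and matrices, and $\langle\cdot,\cdot\rangle$ is the Frobenius product.

\paragraph{Flow derivatives.}
Let $\Phi_{s,t}(x)$ be the solution of~\eqref{eq:sde} at time $t$ that equals $x$ at time $s$. We write $J_t$, $H_t$ and $\Delta_t$ for the Jacobian, Hessian and Laplacian of $\Phi_{t,T}$ at the point $Y_t$. For a matrix $A$, the vector $[H_t,A]$ has entries $\sum_{j,l}(H_t)_{ijl}A_{jl}$.

\paragraph{Discrete dynamics.}
For $\gamma=T/K$ and $t_k=k\gamma$, the EM iterates are $\hat Y_0=Y_0$ and
\begin{equation}\label{eq:em}
\hat Y_{k+1}=\hat Y_k+\gamma\,v_{t_k}(\hat Y_k)+\sqrt{2\gamma a_{t_k}}\,Z_k,
\end{equation}
where the $Z_k\sim\mathcal N(0,\id)$ are independent of each other and of $Y_0$.

\section{First-order weak error from an exact defect formula}
\label{sec:main}

The following statement contains Theorem~1 of \citet{hurault2026}. The coefficients are the same, and their hypotheses imply ours, as checked in Appendix~\ref{app:proof}.

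\begin{thm}[Weak error expansion, proof in Appendix~\ref{app:proof}]\label{thm:weak}
Under Assumption~\ref{ass:reg} of Appendix~\ref{app:proof},
\[
\EE[f(\hat Y_K)]-\EE[f(Y_T)]
=\gamma\int_0^T\EE\Big[e_t\cdot\nabla f(Y_T)+\big\langle E_t,\nabla^2f(Y_T)\big\rangle\Big]dt+O(\gamma^2),
\]
where
\[
e_t\eqdef-\tfrac12\big(J_t\,b_t(Y_t)+\dot a_t\Delta_t+2a_t[H_t,\nabla v_t(Y_t)]\big),
\qquad
E_t\eqdef-\tfrac12J_t\,M_t(Y_t)\,J_t^\top .
\]
\end{thm}

\paragraph{Starting the scheme between grid points.}
For $t\in I_k\eqdef[t_k,t_{k+1}]$, let $\rho_t\eqdef t_{k+1}-t$ be the time left in the current step. A single EM step from $t$ to $t_{k+1}$ acts on functions by
\[
S_tg(x)\eqdef\EE\Big[g\big(x+\rho_tv_t(x)+\sqrt{2\rho_ta_t}\,Z\big)\Big],\qquad Z\sim\mathcal N(0,\id).
\]
The coefficients are frozen at the moving time $t$, not at $t_k$. We define the value function of the scheme backward in time by
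\[
w_T\eqdef f,\qquad w_t\eqdef S_tw_{t_{k+1}}\quad\text{for }t\in I_k .
\]
Thus $w_t(x)$ is the expected final value of $f$ when the scheme starts from $x$ at time $t$ with a shortened first step. In particular $\EE[w_0(Y_0)]=\EE[f(\hat Y_K)]$. The objects $\rho_t$, $S_t$, and $R_t$ below are defined separately on each $I_k$. The function $w$ has no jump at grid points, because $S_t$ is the identity at the right end of $I_k$.

\begin{prop}[Exact defect, proof in Appendix~\ref{app:proof}]\label{prop:defect}
Under Assumption~\ref{ass:reg}, for $t\in I_k$ and $g=w_{t_{k+1}}$,
\begin{equation}\label{eq:defect}
\cD w_t=\rho_tR_t,\qquad
R_t\eqdef b_t\cdot S_t\nabla g+\big\langle M_t+\rho_ta_t\nabla v_t\nabla v_t^\top,\;S_t\nabla^2g\big\rangle .
\end{equation}
\end{prop}

It\^o's formula for $w_t(Y_t)$ turns this into an identity with no remainder:
\[
\EE[f(\hat Y_K)]-\EE[f(Y_T)]=-\int_0^T\rho_t\,\EE[R_t(Y_t)]\,dt .
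\]
This explains the form of Theorem~\ref{thm:weak}. The fields $b_t$ and $M_t$ are the leading coefficients of $R_t$, and the factor $\gamma/2$ is the average of $\rho_t$ over a step.

\paragraph{ODE sampling ($\alpha=0$).}
Without noise, the shortened step taken from the exact trajectory lands at $Y_t+\rho_tv_t(Y_t)$. Since $\dot\rho_t=-1$, this point moves with velocity
\[
\frac{d}{dt}\big(Y_t+\rho_tv_t(Y_t)\big)=\rho_t\,\frac{d}{dt}v_t(Y_t),
\]
which is Proposition~\ref{prop:defect} in this case. With noise, the same cancellation takes place in the injected variance, since $\frac{d}{dt}\big(\int_0^ta_s\,ds+\rho_ta_t\big)=\rho_t\dot a_t$. We never differentiate $\sqrt{a_t}$, so $a_t$ may vanish, as it does at $t=T$ for polynomial noise schedules.

\section{Conclusion}

The first-order bias of the EM diffusion sampler can be obtained by differentiating the scheme with respect to its starting time. The resulting error formula is exact and involves only two derivatives of the numerical value function. Averaging its weight over each step gives the expansion of \citet{hurault2026}.

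\paragraph{Limitations.}
Like the theorem it proves, the argument concerns additive noise and smooth test functions. The method of \citet{talay1990} also covers state-dependent noise and higher orders. We do not revisit the second-order Gaussian formulas or the parameter optimization results of \citet{hurault2026}.

\appendix

\section{Details and Proof of Theorem~\ref{thm:weak}}
\label{app:proof}

For $g\in C^n(\RR^d)$ and $q\ge0$, we measure smoothness and growth together by
\[
\norm{g}_{n,q}\eqdef\max_{|r|\le n}\ \sup_{x\in\RR^d}\frac{|D^rg(x)|}{(1+|x|)^q}.
\]

\begin{ass}\label{ass:reg}
The function $a$ is nonnegative and belongs to $C^2([0,T])$. For $2j+|r|\le4$, the derivative $\partial_t^jD_x^rv$ exists and is continuous on $[0,T]\times\RR^d$. It is bounded by $C(1+|x|)$ if $r=0$, and by $C$ otherwise. For some $m\ge0$, the test function $f\in C^4(\RR^d)$ satisfies $\norm{f}_{4,m}<\infty$, and $\EE|Y_0|^{m+2}<\infty$.
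\end{ass}

\citet[Assumptions~1 and~2]{hurault2026} require $\beta,\xi\in C^3([0,T])$ with $\xi\ge0$, the above bounds on $B$ for $2j+|r|\le6$, $\norm{f}_{6,m}<\infty$ and $\EE|Y_0|^{m+6}<\infty$. By~\eqref{eq:model}, these conditions imply Assumption~\ref{ass:reg}.

From now on, $C$ depends only on $d$, $m$, the bounds on $a$, $v$, $f$, and an upper bound for $T$. We write $P_{s,t}g\eqdef\EE[g\circ\Phi_{s,t}]$. All the estimates come from the following standard consequence of Gronwall's inequality, which we prove at the end of the appendix.

\begin{lem}[Stability]\label{lem:stab}
Let $0\le s\le s'\le T$. Let $\Psi$ be either $\Phi_{s,s'}$ or the random map given by the EM scheme on an arbitrary partition of $[s,s']$. If $n\le4$ and $g\in C^n$ satisfies $\norm{g}_{n,q}<\infty$, then $\EE[g\circ\Psi]\in C^n$, its derivatives can be taken under the expectation, and
\[
\norm{\EE[g\circ\Psi]}_{n,q}\le C_q\norm{g}_{n,q}.
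\]
\end{lem}

The lemma applies to $P_{s,t}$, to $S_t$, and to the map $f\mapsto w_t$. In particular,
\begin{equation}\label{eq:wbound}
\norm{w_t}_{4,m}\le C\qquad\text{for all }t\in[0,T].
\end{equation}
We also use It\^o's formula in expectation. If $s\le t\le t'$, and $\varphi\in C^{1,2}([t,t']\times\RR^d)$ has polynomial growth together with $\partial_t\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$, uniformly in time, then
\begin{equation}\label{eq:dynkin}
P_{s,t'}\varphi_{t'}-P_{s,t}\varphi_t=\int_t^{t'}P_{s,\tau}\cD\varphi_\tau\,d\tau .
\end{equation}
The stochastic integral is centered because $\Phi_{s,\tau}(x)$ has moments of every order, bounded in $\tau$, by Lemma~\ref{lem:stab} with $n=0$.

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Let $g\in C^2$ be any function with $\norm{g}_{2,m}<\infty$, and set $G(\theta,y)\eqdef\EE[g(y+\sqrt{2\theta}Z)]$. It\^o's formula for Brownian motion gives $G(\theta,y)=g(y)+\int_0^\theta\Delta G(\tau,y)\,d\tau$. So $G$ is $C^{1,2}$ and $\partial_\theta G=\Delta G$, up to and including $\theta=0$. Since $S_tg(x)=G(\rho_ta_t,\,x+\rho_tv_t(x))$ and $\dot\rho_t=-1$, the chain rule gives, on $I_k$,
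\begin{align}
\partial_t(S_tg)&=(\rho_t\partial_tv_t-v_t)\cdot S_t\nabla g+(\rho_t\dot a_t-a_t)\,S_t\Delta g,\label{eq:c0}\\
\nabla(S_tg)&=(\id+\rho_t\nabla v_t)^\top S_t\nabla g,\label{eq:c1}\\
\nabla^2(S_tg)&=(\id+\rho_t\nabla v_t)^\top(S_t\nabla^2g)(\id+\rho_t\nabla v_t)+\rho_t\textstyle\sum_i(S_t\partial_ig)\nabla^2v_t^i.\label{eq:c2}
\end{align}
Add~\eqref{eq:c0}, the scalar product of~\eqref{eq:c1} with $v_t$, and $a_t$ times the trace of~\eqref{eq:c2}. The terms without a factor $\rho_t$ cancel. For $g=w_{t_{k+1}}$, what remains is~\eqref{eq:defect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Set $u_t\eqdef P_{t,T}f$ and $\cA_t\varphi\eqdef b_t\cdot\nabla\varphi+\langle M_t,\nabla^2\varphi\rangle$.

\medskip\noindent\textbf{Size of the defect.}
On $I_k$, the function $R_t$ is a sum of $d+d^2$ products $c_t\,S_th$. Here $c_t$ is an entry of $b_t=\partial_tv_t+(\nabla v_t)v_t+a_t\Delta v_t$ or of $M_t+\rho_ta_t\nabla v_t\nabla v_t^\top$, so Assumption~\ref{ass:reg} gives $\norm{c_t}_{2,1}+\norm{\partial_tc_t}_{0,1}\le C$. The function $h$ is a first or second partial derivative of $w_{t_{k+1}}$, so $\norm{h}_{2,m}\le C$ by~\eqref{eq:wbound}. Lemma~\ref{lem:stab} and~\eqref{eq:c0} then give $\norm{S_th}_{2,m}+\norm{\partial_t(S_th)}_{0,m+1}\le C$. By the product rule, $R$ is $C^{1,2}$ on $I_k\times\RR^d$ and
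\begin{equation}\label{eq:Rbound}
\norm{R_t}_{2,m+1}\le C,\qquad\norm{\cD R_t}_{0,m+2}\le C.
\end{equation}

\medskip\noindent\textbf{Exact error.}
Apply~\eqref{eq:dynkin} to $w$ on each nonempty $I_k\cap[s,T]$ and sum over $k$. As $w$ is continuous in time and $w_T=f$, Proposition~\ref{prop:defect} yields
\begin{equation}\label{eq:exact}
u_s-w_s=\int_s^T\rho_t\,P_{s,t}R_t\,dt,\qquad s\in[0,T].
\end{equation}
Taking norms, with $0\le\rho_t\le\gamma$, Lemma~\ref{lem:stab} and~\eqref{eq:Rbound}, we get $\norm{u_s-w_s}_{2,m+1}\le C\gamma$. Moreover, for $g=w_{t_{k+1}}$, equations~\eqref{eq:c1} and~\eqref{eq:c2} show that $S_t\nabla g$ and $S_t\nabla^2g$ differ from $\nabla w_t$ and $\nabla^2w_t$ by at most $C\gamma$ in $\norm{\cdot}_{0,m}$. They therefore differ from $\nabla u_t$ and $\nabla^2u_t$ by at most $C\gamma$ in $\norm{\cdot}_{0,m+1}$. In~\eqref{eq:defect}, $b_t$ grows at most linearly, $M_t$ is bounded, and $|\rho_ta_t\nabla v_t\nabla v_t^\top|\le C\gamma$. Hence
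\begin{equation}\label{eq:RA}
\norm{R_t-\cA_tu_t}_{0,m+2}\le C\gamma .
\end{equation}

\medskip\noindent\textbf{Averaging the weight.}
Since $\frac\gamma2-\rho_t$ has zero integral on each $I_k$, identity~\eqref{eq:exact} at $s=0$ can be written
\begin{equation}\label{eq:split}
\begin{aligned}
w_0-u_0+\int_0^T\frac\gamma2\,P_{0,t}\cA_tu_t\,dt
&=\int_0^T\frac\gamma2\,P_{0,t}(\cA_tu_t-R_t)\,dt\\
&\quad+\sum_{k=0}^{K-1}\int_{I_k}\Big(\frac\gamma2-\rho_t\Big)\big(P_{0,t}R_t-P_{0,t_k}R_{t_k}\big)\,dt .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:stab} and~\eqref{eq:RA}, the first term on the right is at most $C\gamma^2$ in $\norm{\cdot}_{0,m+2}$. So is the second: by~\eqref{eq:dynkin}, $P_{0,t}R_t-P_{0,t_k}R_{t_k}=\int_{t_k}^tP_{0,\tau}\cD R_\tau\,d\tau$, and this has norm at most $C\gamma$ by~\eqref{eq:Rbound}. Evaluating~\eqref{eq:split} at $Y_0$ and taking expectations, we obtain
\begin{equation}\label{eq:final}
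\Big|\EE[f(\hat Y_K)]-\EE[f(Y_T)]+\frac\gamma2\int_0^T\EE[\cA_tu_t(Y_t)]\,dt\Big|
\le C\gamma^2\,\EE\big[(1+|Y_0|)^{m+2}\big].
\end{equation}

\medskip\noindent\textbf{Identification of the coefficients.}
This last step is the same as in \citet{hurault2026}. Write $\Phi=\Phi_{t,T}$. Differentiating $u_t=\EE[f\circ\Phi]$ twice under the expectation gives
\[
\cA_tu_t=\EE\Big[\big(\nabla\Phi\,b_t+[\nabla^2\Phi,M_t]\big)\cdot\nabla f(\Phi)
+\big\langle\nabla\Phi\,M_t\nabla\Phi^\top,\nabla^2f(\Phi)\big\rangle\Big].
\]
By symmetry of second derivatives, $[\nabla^2\Phi,M_t]=2a_t[\nabla^2\Phi,\nabla v_t]+\dot a_t\Delta\Phi$. The map $\Phi$ is independent of $Y_t$, and $\Phi(Y_t)=Y_T$. Therefore
\[
-\tfrac12\,\EE[\cA_tu_t(Y_t)]=\EE\Big[e_t\cdot\nabla f(Y_T)+\big\langle E_t,\nabla^2f(Y_T)\big\rangle\Big],
\]
and~\eqref{eq:final} is the claimed expansion.
\end{proof}

It remains to prove the stability estimate.

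\begin{proof}[Proof of Lemma~\ref{lem:stab}]
In both cases $\Psi(x)=X_{s'}$, where
\begin{equation}\label{eq:volterra}
X_t=x+\int_{[s,t)}v_\tau(X_\tau)\,\mu(d\tau)+N_t .
\end{equation}
For the exact flow, $\mu$ is Lebesgue measure. For the scheme on a partition $(\tau_i)$, we have $\mu=\sum_i(\tau_{i+1}-\tau_i)\delta_{\tau_i}$, and $t$ ranges over the partition. The mass of $\mu$ on $[s,s')$ is at most $T$. The process $N$ is a centered Gaussian martingale that does not depend on $x$, with covariance at most $2T(\max a)\id$. By Doob's inequality, $N^*\eqdef\sup_t|N_t|$ satisfies $\EE[(1+N^*)^q]\le C_q$. Since $v$ has linear growth, Gronwall's inequality, continuous or discrete, gives
\[
1+|\Psi(x)|\le C(1+|x|)(1+N^*).
\]

For each realization of the noise, $X_t$ is a $C^4$ function of $x$. Indeed, for the scheme it is a finite composition of $C^4$ maps. For the exact flow, $X_t-N_t$ solves an ODE whose vector field $v_t(\cdot+N_t)$ is continuous together with its first four space derivatives. Differentiating~\eqref{eq:volterra} $\ell$ times in $x$, for $1\le\ell\le4$, removes the term $N_t$:
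\[
D^\ell X_t=D^\ell x+\int_{[s,t)}\big(\nabla v_\tau(X_\tau)\,D^\ell X_\tau+\Pi^\ell_\tau\big)\,\mu(d\tau).
\]
Here $\Pi^1=0$, and $\Pi^\ell_\tau$ is a polynomial in the bounded tensors $D^iv_\tau(X_\tau)$, $2\le i\le\ell$, and in the $D^iX_\tau$, $1\le i<\ell$. Gronwall's inequality and induction on $\ell$ give the deterministic bounds $|D^\ell X_t|\le C$. By the chain rule, for $|r|\le n$,
\[
|D^r(g\circ\Psi)(x)|\le C_q\norm{g}_{n,q}(1+|x|)^q(1+N^*)^q .
\]
The right-hand side is integrable, locally uniformly in $x$. Dominated convergence then justifies differentiation under the expectation and gives the bound.
\end{proof}

\begin{rem}[Intermediate times and other grids]
The constants depend on the horizon only through an upper bound. The theorem therefore holds with any $t_k$ in place of $T$, uniformly in $k$, which is the form used in the appendices of \citet{hurault2026}. On a nonuniform grid, let $\gamma(t)$ be the length of the step containing $t$, and let $\gamma$ be the largest step. Replacing $\gamma/2$ by $\gamma(t)/2$ in~\eqref{eq:split} gives the same expansion with $\gamma(t)$ inside the integral, and the remainder is still $O(\gamma^2)$.
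\end{rem}

\end{document}
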